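# Counting Minimum-Mean Cycle Cancellations Without Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Tarjan proved that repeatedly canceling a residual cycle of minimum mean cost yields a minimum-cost circulation after $O(nm^2\log n)$ iterations on a network of $n$ vertices and $m$ arcs, and after $O(nm\log(nC))$ iterations if the costs are integers of absolute value at most $C$. We give a short proof of both bounds in their model, which has real capacities and no parallel arcs. The proof consists of one inequality, generalizing that of Edmonds and Karp for shortest augmenting paths, and the pigeonhole principle. It uses no prices, no fixed arcs, and no linear algebra. The same inequality gives a price-free proof of the sharper $O(nm^2)$ bound of Radzik and Goldberg.

Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory

General Terms: Algorithms, Theory

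Additional Key Words and Phrases: Cycle canceling, minimum-cost circulation, minimum-mean cycle, strongly polynomial algorithm

## 1. *Introduction*

In the *minimum-cost circulation problem* we are given a network with a capacity and a cost on each arc, and we seek the cheapest flow that respects the capacities and is conserved at every vertex. We write $n$ for the number of vertices and $m$ for the number of arcs, and assume $m\ge n\ge2$. A bound that mentions $C\ge 1$ applies only to integer costs of absolute value at most $C$.

Klein [11] proposed solving the problem by canceling negative residual cycles until none is left. Goldberg and Tarjan [9] showed that this method is strongly polynomial if each cycle canceled has minimum mean cost. Their main result [9, Theorems 3.7 and 3.9] bounds the number of iterations by $O(nm^2\log n)$ for real costs and by $O(nm\log(nC))$ for integer costs. Radzik and Goldberg [15] improved the first bound to $O(nm^2)$, which they showed to be tight. Gauthier et al. [8] give a unified account of the two papers.

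The proofs we know have two stages. The first shows that the minimum cycle mean approaches zero geometrically. In [9] this is done with vertex prices, a notion of approximate optimality, and a min–max theorem relating that notion to cycle means. Korte and Vygen [12, Section 9.3] obtain it without prices, by superimposing two cycles and deleting opposite arcs.

The second stage removes the dependence on the costs. In [9], and in the textbook treatments [1, 12, 16], it follows Tardos [17]: an arc whose reduced cost is large enough is *fixed*, meaning that its flow never changes again, and a new arc becomes fixed every $O(nm\log n)$ iterations. An alternative due to Orlin, outlined in [9, Section 5], replaces the costs by integers of $O(m\log n)$ bits that order the cycle means in the same way. This rests on a bound for the size of solutions to systems of linear inequalities. (See [5] for a recent use of that method.)

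Our aim is to prove the theorem with neither of these devices. We measure progress by the *normalized length* of the canceled cycle, which is its number of arcs divided by its *gain*, the negative of its cost. The proof has three steps.

1. If a cycle of gain $g$ saturates an arc that an earlier iteration also saturated, then the normalized length has grown by at least $2/g$ in between.
2. Hence at most $n$ of the iterations that saturate a given arc have gains in any one interval $[x,2x)$.
3. A sequence of cycles whose positive gains at least double at each step has $O(m\log n)$ terms, and $O(\log(nC))$ terms if the costs are integers.

Real and integer costs are distinguished only in the last step, which is a count of subset sums and does not involve the algorithm. The only graph-theoretic fact we need is that an Eulerian digraph splits into cycles.

Several of the ingredients are known. The plan of counting the saturations of each arc is that of Edmonds and Karp [6]. Normalized length was used by Bland in extending their result to linear programming (see [4]). The closest earlier argument is that of Korte and Vygen, whose superposition we use for the first step; we retain an additive increment where they derive a multiplicative factor. For real costs, the third step is a case of a lemma of Goemans, reported by Radzik [14] and used in the analysis of Newton's method (see also [3, Lemma 3.5]). We prove it by the count that Erdős and Moser used for distinct subset sums [7]. Our contribution is the second step, which joins these pieces into a complete proof, and the argument of Section 4.

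Section 2 contains definitions, and Section 3 proves the theorem of Goldberg and Tarjan. Section 4, which is not needed for that theorem, replaces the last two steps by a telescoping sum and obtains a bound of $nm^2/2$ iterations for real costs. Section 5 contains some remarks.

## 2. *Circulations, Cycle Decomposition, and Cycle Canceling*

We use the model of [9]. Let $G=(V,E)$ be a directed graph without loops or parallel arcs, so that $m\le n^2$. With each arc $a=(v,w)$, the graph contains the *reversal* $\bar a=(w,v)$. Each arc has a real *capacity* $u(a)$ and a real *cost* $c(a)$, where $c(\bar a)=-c(a)$. A *circulation* is a real function $f$ on $E$ such that

$$f(a)\le u(a),\qquad f(\bar a)=-f(a),\qquad \sum_{a\text{ entering }v}f(a)=0$$

for all arcs $a$ and vertices $v$. Its cost is $\mathit{cost}(f)=\frac12\sum_a c(a)f(a)$.

An arc $a$ is *residual for* $f$ if $f(a)<u(a)$. A path or cycle is residual if all its arcs are. Cycles are directed and simple, so each has between $2$ and $n$ arcs. The *gain* of an arc is $g(a)=-c(a)$. For a multiset $X$ of arcs, $|X|$ denotes its size and $g(X)$ its total gain, both counted with multiplicity. The *mean cost* of a cycle $\Gamma$ is $-g(\Gamma)/|\Gamma|$.

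To *cancel* a residual cycle is to raise the flow on all its arcs by the largest common amount that the capacities permit, lowering the flow on their reversals equally. At least one arc of the cycle then ceases to be residual; we say that the cancellation *saturates* each such arc. The *minimum-mean cycle-canceling algorithm* starts from any circulation. While some residual cycle has negative cost, it cancels a residual cycle of minimum mean cost, breaking ties arbitrarily.

We call a nonnegative function on arcs, or a multiset of arcs, *balanced* if at each vertex the total entering equals the total leaving. The following fact is classical.

LEMMA 2.1. *A balanced function is a sum of positive multiples of incidence vectors of cycles. A balanced multiset can be partitioned into cycles.*

PROOF. Follow arcs of positive value until a vertex repeats, and subtract the largest possible multiple of the cycle found. This preserves balance and integrality and shrinks the support. Repeat until nothing remains. □

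The lemma gives the usual reason why the algorithm is correct when it stops [2]. If $f$ and $f'$ are circulations, the positive part $d$ of $f'-f$ is balanced, is supported on arcs residual for $f$, and satisfies $\sum_a c(a)d(a)=\mathit{cost}(f')-\mathit{cost}(f)$. If $f$ has no residual cycle of negative cost, this sum is nonnegative.

## 3. *Analysis of the Algorithm*

Consider any execution of the algorithm. Iteration $i$ starts with a circulation $f_i$, cancels a cycle $\Gamma_i$ of gain $g_i>0$, and produces $f_{i+1}$. The *normalized length* of $\Gamma_i$ is $\lambda_i=|\Gamma_i|/g_i$. Thus

$$2\le\lambda_i g_i\le n. \tag{1}$$

The selection rule says that $g(\Delta)/|\Delta|\le1/\lambda_i$ for every cycle $\Delta$ residual for $f_i$. By Lemma 2.1,

$$\lambda_i\,g(X)\le|X|\qquad\text{for every balanced multiset $X$ of arcs residual for $f_i$.} \tag{2}$$

Our first lemma shows that a cycle created by iteration $i$ satisfies the same inequality with two arcs to spare.

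LEMMA 3.1. *If a cycle $\Delta$ is residual for $f_{i+1}$ but not for $f_i$, then $\lambda_i\,g(\Delta)\le|\Delta|-2$.*

PROOF. If an arc $a$ of $\Delta$ is not residual for $f_i$, then iteration $i$ lowered its flow, so $\bar a$ is on $\Gamma_i$. Delete every such $a$ from $\Delta$ and the corresponding $\bar a$ from $\Gamma_i$. At least one pair is deleted. The remaining arcs of the two cycles form a balanced multiset of gain $g_i+g(\Delta)$, and all are residual for $f_i$. By (2),

$$\lambda_i\bigl(g_i+g(\Delta)\bigr)\le|\Gamma_i|+|\Delta|-2.$$

Now subtract $\lambda_ig_i=|\Gamma_i|$. □

LEMMA 3.2. *The sequence $\lambda_1,\lambda_2,\dots$ is nondecreasing. If iterations $i<j$ saturate the same arc, then*

$$\lambda_j-\lambda_i\ge 2/g_j. \tag{3}$$

PROOF. We have $\lambda_ig_{i+1}\le|\Gamma_{i+1}|$, by (2) if $\Gamma_{i+1}$ is residual for $f_i$ and by Lemma 3.1 if it is not. Hence $\lambda_i\le\lambda_{i+1}$.

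If iterations $i<j$ saturate the same arc, then $\Gamma_j$ is residual for $f_j$ but not for $f_{i+1}$. So for some $h$ with $i<h<j$, it is residual for $f_{h+1}$ but not for $f_h$. By Lemma 3.1, $\lambda_ig_j\le\lambda_hg_j\le|\Gamma_j|-2=\lambda_jg_j-2$. □

The next lemma concerns only the network.

LEMMA 3.3. *Let $\Delta_1,\dots,\Delta_k$ be cycles of positive gain, each having at least twice the gain of its predecessor. Then $k=O(m\log n)$. If the costs are integers, then also $k\le1+\log_2(nC)$.*

PROOF. Each gain exceeds the sum of the preceding ones, so the $2^k$ subsets of $\{\Delta_1,\dots,\Delta_k\}$ have distinct total gains. The total gain of a subset is determined by how many of its cycles pass through each arc, and each of these $m$ numbers is in $\{0,\dots,k\}$. Therefore $2^k\le(k+1)^m$. That is, $k/\log_2(k+1)\le m$, which gives $k=O(m\log m)=O(m\log n)$.

If the costs are integers, then $g(\Delta_1)\ge1$, so $2^{k-1}\le g(\Delta_k)\le nC$. □

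We can now prove the main theorem.

THEOREM 3.4 [9]. *The minimum-mean cycle-canceling algorithm performs $O(nm^2\log n)$ iterations if the costs are arbitrary real numbers, and $O(nm\min\{\log(nC),\,m\log n\})$ iterations if they are integers.*

PROOF. Take any $N$ iterations that saturate one given arc. For every $x>0$, at most $n$ of them cancel a cycle with gain in $[x,2x)$. Indeed, the normalized lengths of those cycles lie in $(0,n/x]$ by (1), and any two differ by more than $1/x$ by (3).

Sort the $N$ cycles by nondecreasing gain, and keep those in positions $1,\,n+1,\,2n+1,\dots$. By the preceding paragraph, each cycle kept has at least twice the gain of the one kept before it. Lemma 3.3 applies with $k=\lceil N/n\rceil$. Thus $N=O(nm\log n)$, and $N=O(n\log(nC))$ for integer costs. Since there are $m$ arcs and every iteration saturates at least one, the theorem follows. □

The running-time bounds of [9, Section 3] follow from two published subroutines. Karp [10] finds a minimum-mean cycle in $O(nm)$ time for real costs, and Orlin and Ahuja [13] find one in $O(n^{1/2}m\log(nC))$ time for integer costs.

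THEOREM 3.5 [9]. *Given a starting circulation, and with unit-time arithmetic, the algorithm can be implemented in $O(n^2m^3\log n)$ time for real costs and in*

$$O\bigl(\min\{n^{3/2}m^2\log^2(nC),\ n^2m^2\log(nC),\ n^2m^3\log n\}\bigr)$$

*time for integer costs.*

PROOF. Multiply the bounds of Theorem 3.4 by the time to find a cycle. □

## 4. *A Sharper Bound*

Inequality (3) also yields the upper bound of Radzik and Goldberg [15]. Their proof exploits the faster progress made on short cycles and charges the cost of long cycles to the reduced costs of their arcs. We follow this charging idea, but take the charges directly from the execution, so that no prices are needed. We do not use Lemma 3.3 or Theorem 3.4.

By (3), iterations that saturate the same arc cancel distinct cycles. The algorithm therefore stops, say with circulation $f^*$. For each arc $a$ that lies on some canceled cycle, define

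$$\Lambda(a)=\max\{\lambda_i\mid a\in\Gamma_i\}.$$

LEMMA 4.1. *Every iteration $j$ satisfies $g_j\le\sum_{a\in\Gamma_j}n/\Lambda(a)$.*

PROOF. For each arc $a=(v,w)$ of $\Gamma_j$ we construct a path $P_a$ from $v$ to $w$, residual for $f^*$, such that

$$g(a)\le g(P_a)+n/\Lambda(a). \tag{4}$$

If $a$ is residual for $f^*$, let $P_a$ consist of $a$ alone.

Otherwise, choose $i$ with $a\in\Gamma_i$ and $\lambda_i=\Lambda(a)$. Then $f_i(a)<u(a)=f^*(a)$. By Lemma 2.1, applied to the positive part of $f^*-f_i$, there is a cycle $\Delta$ through $a$ on all of whose arcs $f_i<f^*$. The arcs of $\Delta$ are residual for $f_i$, and their reversals are residual for $f^*$. Let $P_a$ be the reversal of the path $\Delta-a$. Then $g(a)=g(P_a)+g(\Delta)$, and $g(\Delta)\le n/\lambda_i$ by (2). This proves (4).

The paths $P_a$ join to form a closed walk of arcs residual for $f^*$. Since $f^*$ has no residual cycle of positive gain, Lemma 2.1 gives $\sum_{a\in\Gamma_j}g(P_a)\le0$. Summing (4) completes the proof. □

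THEOREM 4.2. *For arbitrary real costs, the algorithm saturates each arc at most $nm/2$ times, and hence performs at most $nm^2/2$ iterations.*

PROOF. Let $j_1<\dots<j_N$ be the iterations that saturate a given arc. Put $\delta_1=\lambda_{j_1}$, and $\delta_s=\lambda_{j_s}-\lambda_{j_{s-1}}$ for $s>1$. By (1) and (3), $\delta_sg_{j_s}\ge2$ for every $s$.

Let $a$ be any arc on one of the cycles $\Gamma_{j_s}$, and let $r$ be the largest index with $a\in\Gamma_{j_r}$. Then

$$\sum_{s:\,a\in\Gamma_{j_s}}\delta_s\;\le\;\delta_1+\dots+\delta_r\;=\;\lambda_{j_r}\;\le\;\Lambda(a).$$

Applying Lemma 4.1 and summing over these arcs $a$, we obtain

$$2N\;\le\;\sum_{s=1}^N\delta_sg_{j_s}\;\le\;\sum_a\frac{n}{\Lambda(a)}\sum_{s:\,a\in\Gamma_{j_s}}\delta_s\;\le\;nm.\qquad\square$$

## 5. *Remarks*

Suppose a maximum flow problem is written as a circulation problem, with a return arc of cost $-1$ and original arcs of cost zero. Then every canceled cycle has gain $1$, and its normalized length is its length. Inequality (3) says that the augmenting path grows by at least two arcs between successive saturations of an arc. This is the argument of Edmonds and Karp [6].

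Goldberg and Tarjan [9, Section 5] raised the possibility of such a combinatorial analysis for general costs, free of both duality and scaling. Section 3 uses no duality, though one may see a trace of scaling in the intervals $[x,2x)$. The proof formed by Lemmas 3.1, 3.2, and 4.1 and Theorem 4.2 uses neither.

Section 4 of [9] presents a second algorithm, *cancel-and-tighten*, which maintains prices explicitly and uses dynamic trees. We have not simplified its design or implementation, but counting can replace arc fixing in its analysis too. In the strongly polynomial version, each round multiplies an error parameter by at most $1-1/n$. After every $n$th round, the parameter equals $g(\Delta)/|\Delta|>0$ for some cycle $\Delta$, unless the circulation is optimal.

Take one such cycle every $2n$ rounds, so that successive ratios fall by a factor of at least four. Traversing each cycle $\Delta$ exactly $\lceil n/|\Delta|\rceil$ times gives closed walks with lengths in $[n,2n)$, whose gains therefore fall by a factor of at least two. Each walk uses an arc at most $n$ times. If there are $k$ walks, the count in Lemma 3.3 gives $2^k\le(nk+1)^m$, so $k=O(m\log n)$. Hence there are $O(nm\log n)$ rounds, which is the bound needed for real costs in [9, Theorem 4.3].
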